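\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Exact asymptotics for infinite server queues with semi-Markovian multivariate inputs and finite mean interarrival times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batches driven by a finite Markov chain enter $k$ infinite server queues at the epochs of a renewal process. Rabehasaina and Woo proved that the joint moment generating function of the discounted queue contents and the last batch converges to an infinite matrix product, provided that the interarrival times are constant and the service times have finite means. We allow any interarrival law with finite mean. If the discount rate is positive, or if the service times have finite means, the limit is the expectation of a random matrix product. Our main result treats undiscounted queues with arbitrary service times: for nonnegative arguments, the moment generating function divided by an explicit scalar converges to a positive limit. Whenever the mean interarrival time is infinite, this fails for some service law. For non-lattice arrivals and continuous service laws in heavy traffic, we obtain the transform at nonnegative arguments in closed form, up to a factor tending to one. For batch sizes with greatest common divisor one, we deduce exact asymptotics for upper large deviations of the joint queue lengths, both in this heavy traffic regime and at large times when all service times have infinite mean.
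\end{abstract}

\section{Introduction}\label{sec:intro}

An infinite server queue with batch arrivals and a portfolio of Incurred But Not Reported (IBNR) claims are described by the same random sum. Each arrival brings customers, or claim amounts, which are counted until a service time, or reporting delay, has elapsed. For renewal arrivals, the case of exponential service times was solved by Tak\'acs \cite{T62}. Equations for transforms and moments under more general inputs are found in \cite{LT91,MT02,RW18}.

Rabehasaina and Woo \cite{RW} studied $k$ such queues, with a discount rate $\alpha\ge0$ and with batch vectors forming a finite Markov chain. They derived an integral equation for the matrix moment generating function (mgf) $\tilde\psi(s,t)$ of the contents at time $t$ and the last batch, and they computed the limits of the first two moments for exponential service times. Their limit theorem for the distribution itself, \cite[Theorem 17]{RW}, has two hypotheses: the interarrival time $\tau$ is constant, and all service times have finite means. Then $\tilde\psi(s,t)$ is a finite product of explicit matrices $\tilde Q(s,r)$, and it converges to the corresponding infinite product.

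We replace the first hypothesis by $\E\tau<\infty$ and remove the second. If $\alpha>0$, or if the service times have finite means, the mgf still converges (Theorem \ref{th:stable}); this part uses standard arguments. The main case is $\alpha=0$ with arbitrary service times, where the queues may grow without bound. Let $\rho$ denote the spectral radius and define $\theta$ by $\E e^{-\theta(\kappa)\tau}=e^{-\kappa}$. Theorem \ref{th:main} states that, for $s\in[0,\infty)^k$,
\begin{equation}\label{eq:intro}
\exp\Big\{-\int_0^t\theta\big(\log\rho(\tilde Q(s,r))\big)\,dr\Big\}\,\tilde\psi(s,t)\longrightarrow\one\Phi(s),\qquad t\to\infty,
\end{equation}
where $\Phi(s)$ is a row vector with positive entries. As in \cite{RW}, $t$ stays on the lattice of $\tau$ if there is one. Nothing is assumed on the service laws, and the condition $\E\tau<\infty$ is necessary for a statement of this generality (Proposition \ref{prop:nec}).

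Theorem \ref{th:explicit} extends the explicit side of the result of \cite{RW}. For non-lattice arrivals and continuous service laws that put little mass on every unit interval, it gives a closed form for $\tilde\psi(s,t)$, $s\in[0,\infty)^k$, whose relative error tends to zero. The two theorems yield exact asymptotics for the probabilities of large queue lengths (Theorem \ref{th:local}). Lower deviations are not treated.

The closest earlier results are the following. For iid inputs, convergence to stationarity is proved in \cite{IMM2}. For service times with infinite mean, laws of large numbers and weak limit theorems are given in \cite{K75,IMM1,IJB18}. For the $GI/G/\infty$ queue, the exponent in \eqref{eq:intro} is due to Glynn \cite{G95}, who used it to obtain logarithmic asymptotics in heavy traffic. A sample path version, for interarrival times with an exponential moment, is in \cite{BCL14}. Exact asymptotics are known for certain doubly stochastic Poisson arrivals \cite{BDM16,HM19}. They are also known for sums of independent indicators \cite{FMN16,IK26}, which correspond to single arrivals at constant intervals. As far as we know, Theorems \ref{th:main}, \ref{th:explicit} and \ref{th:local} are new already for the $GI/G/\infty$ queue.

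When $\tau$ is constant or exponential, the integral equation reduces to a finite linear system, and \eqref{eq:intro} is a statement of Levinson type \cite{L48,BL87}. Related asymptotics for Markov chains under Cram\'er's condition appear in \cite{DKW19}. With only a first moment there is no spectral gap to work with. We follow instead the total reproductive value, in the sense of Fisher \cite{F30}, of the population described by the integral equation. We compute it at each instant with the current growth rate and show that, once normalized, it has finite total variation. The return from this quantity to the mgf adapts the proof of the renewal theorem by the Choquet--Deny lemma \cite{F71}.

Section \ref{sec:model} sets up the model. Section \ref{sec:general} contains the stationary limit and the estimates for the integral equation. In Section \ref{sec:special} we record the limiting mgf and all its moments for exponential service times. The main theorems are proved in Section \ref{sec:mgf} and applied in Section \ref{sec:app}.

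\section{Model description}\label{sec:model}

Let $0=T_0<T_1<\cdots$ be renewal epochs and $N_t=\max\{i:T_i\le t\}$. The interarrival time $\tau=T_1$ has distribution function $F=1-\bar F$ and Laplace transform $\cL(\lambda)=\E e^{-\lambda\tau}$. Except in Proposition \ref{prop:nec}, we assume
\[
m:=\E\tau<\infty .
\]
If $\tau$ is lattice with span $d$, limits in time are taken through multiples of $d$.

The batches $X_i=(X_{i1},\dots,X_{ik})$, $i\ge0$, form an irreducible aperiodic Markov chain on a set $\cS\subset\{0,\dots,K\}^k$, with transition matrix $P$ and stationary row vector $\bpi$. Allowing a subset covers the semi-Markov modulated queue of \cite[Section 6]{RW}. The service times $L_{ij}$ are independent, nonnegative and finite, and $L_{ij}$ is distributed as $L_j$, with $\bar G_j(r)=\Pb(L_j>r)$. Epochs, batches and service times are mutually independent. For $\alpha\ge0$, the vector $\tilde Z(t)$ has components
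\[
\tilde Z_j(t)=\sum_{i=1}^{N_t}X_{ij}\,e^{-\alpha(T_i+L_{ij}-t)}\,1_{[T_i+L_{ij}>t]},\qquad j=1,\dots,k .
\]
For $\alpha=0$ these are the queue lengths. Write $\Pb_x$ and $\E_x$ when $X_0=x$, and set, for $s\in\mathbb C^k$,
\begin{align*}
\tilde\psi(s,t)&=\Big[\E_x\big(e^{\langle s,\tilde Z(t)\rangle};\,X_{N_t}=y\big)\Big]_{x,y\in\cS},\\
D(s,r)&=\diag\Big[\E\exp\Big\{\sum_{j=1}^ks_jx_je^{-\alpha(L_j-r)}1_{[L_j>r]}\Big\},\ x\in\cS\Big],\qquad\tilde Q(s,r)=D(s,r)P',
\end{align*}
where a prime on a matrix denotes transposition. Conditioning on the epochs and the batches gives, as in \cite[Proposition 3]{RW},
\begin{equation}\label{eq:prod}
\tilde\psi(s,t)=\E\prod_{i=1}^{N_t}PD(s,t-T_i).
\end{equation}
Products are ordered from left to right. We call $t-T_i$ the age of the $i$th batch.

\medskip
\noindent{\bf Notation.} The identity matrix is $I$ and the column of ones is $\one$. For vectors, $|a|$ is the sum of the absolute values of the entries. For matrices, $\|\cdot\|$ is the largest absolute row sum. Inequalities between vectors or matrices are entrywise.

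For $a\in\R^\cS$, let $e^{\kappa(a)}$ be the Perron root of the primitive matrix $P\diag(e^{a_x})$. Let $\ell(a)$ and $v(a)$ be its positive left and right eigenvectors, with $\ell(a)\one=\ell(a)v(a)=1$. The root is simple, so these are smooth functions of $a$, and
\[
\kappa(0)=0,\qquad\ell(0)=\bpi,\qquad v(0)=\one,\qquad\partial\kappa/\partial a_x=\ell_x(a)v_x(a)>0 .
\]
Since $\tau>0$, the function $-\log\cL$ is an increasing bijection of $[0,\infty)$. Its inverse $\theta$ is smooth on $(0,\infty)$ and satisfies
\begin{equation}\label{eq:theta}
\cL(\theta(\kappa))=e^{-\kappa},\qquad\theta'(\kappa)=\frac{e^{-\kappa}}{\E(\tau e^{-\theta(\kappa)\tau})},\qquad\theta'(0)=\frac1m .
\end{equation}
Put $\Theta(a)=\theta(\kappa(a))$ for $a\ge0$. As $\theta'$ is continuous and positive on $[0,\infty)$, for each $H$ there are $c,C>0$ such that
\begin{equation}\label{eq:lip}
c|a-\tilde a|\le\Theta(a)-\Theta(\tilde a)\le C|a-\tilde a|\qquad\text{for }\tilde a\le a\text{ in }[0,H]^\cS .
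\end{equation}

Finally, let $S_0<S_1<\cdots$ be a random walk with steps distributed as $\tau$ and an independent starting point. In the non-lattice case $S_0$ has density $\bar F/m$. In the lattice case $\Pb(S_0=pd)=d\bar F(pd)/m$ for $p=0,1,\dots$. We use three classical facts.
\begin{itemize}
\item[(R1)] Each $N_z$ has exponential moments of all orders. By the strong Markov property, the number of points $T_i$, or $S_i$, in an interval of length $z$ is stochastically at most $1+N_z$. The same holds for $N_{r+z}-N_r$ conditionally on the $\sigma$-field $\cG_r$ generated by the chain $X$, by $N_r$ and by $T_1,\dots,T_{N_r+1}$.
\item[(R2)] For each $R$, the point process of the ages in $[0,R)$ converges in distribution, as $t\to\infty$, to the point process of the $S_i$ in $[0,R)$. See \cite[Lemma 5.1]{IMM2} for the non-lattice case. The lattice case follows from the discrete renewal theorem.
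\item[(R3)] (Choquet--Deny lemma, \cite[Chapter XI]{F71}.) Let $\tilde F$ be a probability law on $(0,\infty)$, and let $f\in L^\infty(\R)$ satisfy $f=f*\tilde F$. Then $f$ is a.e.\ constant if $\tilde F$ is non-lattice, and $d$-periodic if $\tilde F$ has span $d$. The usual statement, for continuous $f$, gives this one by mollification.
\end{itemize}

\section{General results}\label{sec:general}

\subsection{The limiting distribution}

\begin{theorem}\label{th:stable}
Suppose that $\alpha>0$, or that $\E L_j<\infty$ for all $j$. Then, locally uniformly in $s\in\mathbb C^k$,
\begin{equation}\label{eq:stable}
\tilde\psi(s,t)\longrightarrow\tilde\psi_\infty(s)=\E\Big[\prod_{i=0}^\infty\tilde Q(s,S_i)\Big]',\qquad t\to\infty .
\end{equation}
The pair $(\tilde Z(t),X_{N_t})$ converges in distribution, together with all its joint moments, to a limit that does not depend on $X_0$.
\end{theorem}

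If $\tau=1$, then $S_i=i$ and \eqref{eq:stable} is the infinite product of \cite[Theorem 17]{RW}.

\begin{proof}
Let $\gamma(r)=\sum_j\E(e^{-\alpha(L_j-r)};L_j>r)$. For $s$ in a bounded set, $\|D(s,r)-I\|\le C\gamma(r)$. We have $\gamma(r)\le e^\alpha\gamma(p)$ for $p\le r<p+1$. Moreover $\sum_{p\ge0}\gamma(p)<\infty$, because $\sum_{0\le p<L}e^{-\alpha(L-p)}$ is at most $(1-e^{-\alpha})^{-1}$ if $\alpha>0$, and at most $1+L$ in any case.

For an integer $R$, let $\Gamma_t^R$ be the sum of $\gamma$ over the ages that are at least $R$. Group the ages into unit intervals. By (R1) and the inequalities of Jensen and Minkowski, $\sup_t\E e^{b\Gamma^0_t}<\infty$ for every $b$, and $\sup_t\E(\Gamma_t^R)^2\to0$ as $R\to\infty$.

The product in \eqref{eq:prod} has norm at most $e^{C\Gamma_t^0}$. If $D(s,r)$ is replaced by $I$ for $r\ge R$, the product changes by at most $C\Gamma_t^Re^{C\Gamma_t^0}$. This tends to $0$ in $L^1$ as $R\to\infty$, uniformly in $t$. The same bounds hold with the $S_i$ in place of the ages. Together with $P^n\to\one\bpi$, they show that the infinite product in \eqref{eq:stable} converges a.s. They also reduce the proof of \eqref{eq:stable} to the case where $D(s,r)=I$ for $r\ge R$.

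In that case, the batches of age at least $R$ contribute a power of $P$ that tends to $\one\bpi$. The function $D(s,\cdot)$ has at most countably many discontinuities, and the $S_i$ have continuous laws unless $\tau$ is lattice, in which case all ages lie on the lattice. So (R2) and uniform integrability give \eqref{eq:stable} for each $s$, and the limit has equal rows.

The entire functions $\tilde\psi(\cdot,t)$ are locally bounded uniformly in $t$. By Vitali's theorem they converge locally uniformly, with all derivatives. L\'evy's continuity theorem completes the proof.
\end{proof}

\subsection{The integral equation and its reproductive value}

Fix $H>0$. A \emph{profile} is a map $h:[0,\infty)\to[0,H]^\cS$ with nonincreasing components. In the rest of this section, $c$ and $C$ are positive constants that depend only on $F$, $P$ and $H$. Given a profile, put $D(r)=\diag(e^{h_x(r)})$ and
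\[
\xi(t)=\exp\Big\{\sum_{i=1}^{N_t}h_{X_i}(t-T_i)\Big\},\qquad
\psi(t)=\big[\E_x(\xi(t);X_{N_t}=y)\big]_{x,y}=\E\prod_{i=1}^{N_t}PD(t-T_i).
\]
The function $\psi$ is locally bounded by (R1). Conditioning on $T_1$ gives
\begin{equation}\label{eq:int}
\psi(t)=\bar F(t)I+\E\big(PD(t-\tau)\psi(t-\tau);\,\tau\le t\big).
\end{equation}
Since $h$ is nonincreasing, $\xi(t)\le\xi(r)e^{H(N_t-N_r)}$ for $r\le t$. Hence, by (R1),
\begin{equation}\label{eq:step}
\E_x(\xi(t)\mid\cG_r)\le C\xi(r),\qquad r\le t\le r+1 .
\end{equation}

We normalize $\psi$ by setting
\[
\Lambda(t)=\int_0^t\Theta(h(r))\,dr,\qquad u(t)=e^{-\Lambda(t)}\psi(t),\qquad U(t)=\sup_{r\le t}\|u(r)\|\ge1 .
\]
If \eqref{eq:int} is read as an equation for a birth rate, the normalized rate of births at time $t+z$ to parents born before $t$ is
\[
\nu(t,z)=e^{-\Lambda(t)}\Big\{\bar F(t+z)I+\E\big(PD(t+z-\tau)\psi(t+z-\tau);\,z<\tau\le t+z\big)\Big\}.
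\]
As $\Lambda$ is nondecreasing,
\begin{equation}\label{eq:nu}
\|\nu(t,z)\|\le e^HU(t)\bar F(z).
\end{equation}
The reproductive value is the row vector $M(t)=M(t,h(t))$, where
\[
M(t,a)=\int_0^\infty\phi_a(z)\nu(t,z)\,dz,\qquad\phi_a(z)=e^{-\Theta(a)z}\ell(a),\qquad a\in[0,H]^\cS .
\]
In particular,
\begin{equation}\label{eq:M0}
M(0)=\ell(h(0))\int_0^\infty e^{-\Theta(h(0))z}\bar F(z)\,dz .
\end{equation}
The variation of $M$ will be measured by
\[
\eta(\delta)=\delta+\int_0^\infty\min(1,\delta z)\bar F(z)\,dz .
\]
Since $m<\infty$, we have $\eta(\delta)\to0$ as $\delta\to0$.

\begin{lemma}\label{lem:incr}
Let $0\le t<t^*$. As the mesh of a subdivision $t=t_0<\dots<t_n=t^*$ tends to $0$,
\begin{equation}\label{eq:incr}
\sum_{i=1}^n\big[M(t_i,h(t_i))-M(t_i,h(t_{i-1}))\big]\longrightarrow M(t^*)-M(t).
\end{equation}
Moreover,
\begin{equation}\label{eq:var}
|M(t^*)-M(t)|\le C\,U(t^*)\,\eta\big(|h(t)-h(t^*)|\big),
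\end{equation}
and every entry of $M(t)$ is at least $c$.
\end{lemma}

\begin{proof}
For fixed $t$, consider the function
\[
r\longmapsto\bar F(r)I+\E\big(PD(r-\tau)\psi(r-\tau);\,0\le r-\tau<t\big).
\]
It equals $\psi(r)$ for $r\le t$, and it equals $e^{\Lambda(t)}\nu(t,z)$ at $r=t+z$. Computing its Laplace transform at $\lambda\ge0$ in two ways, we get
\[
e^{\Lambda(t)-\lambda t}\int_0^\infty e^{-\lambda z}\nu(t,z)\,dz=\int_0^\infty e^{-\lambda r}\bar F(r)\,dr\;I+\int_0^te^{-\lambda r}\big(\cL(\lambda)PD(r)-I\big)\psi(r)\,dr .
\]
Take $\lambda=\Theta(a)$. It follows that $M(\cdot,a)$ is locally absolutely continuous, with derivative
\[
\big(\Theta(a)-\Theta(h(t))\big)M(t,a)+\ell(a)\big(e^{-\kappa(a)}PD(t)-I\big)u(t).
\]
Both terms vanish when $h(t)=a$. On bounded time intervals the derivative is therefore $O(|a-h(t)|)$. By the monotonicity of $h$,
\begin{equation}\label{eq:mesh}
\sum_i\big|M(t_i,h(t_{i-1}))-M(t_{i-1})\big|=O\Big(\sum_i(t_i-t_{i-1})\,|h(t_{i-1})-h(t_i)|\Big)\longrightarrow0 .
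\end{equation}
This proves \eqref{eq:incr}.

Let $\delta=|h(t)-h(t^*)|$. The map $\ell$ is Lipschitz on $[0,H]^\cS$ and $\Theta(h(\cdot))$ is nonincreasing. So, by \eqref{eq:lip},
\[
\sum_i|\phi_{h(t_i)}(z)-\phi_{h(t_{i-1})}(z)|\le C\delta+e^{-\Theta(h(t^*))z}-e^{-\Theta(h(t))z}\le C\big(\delta+\min(1,\delta z)\big).
\]
Now \eqref{eq:var} follows from \eqref{eq:nu} and \eqref{eq:incr}.

For $\tilde a\le a$ we have $\phi_{\tilde a}(z)\ge e^{-C|a-\tilde a|}\phi_a(z)$, since each $\log\ell_x$ is Lipschitz and $\Theta(\tilde a)\le\Theta(a)$. As $\nu\ge0$, this gives
\[
M(t_i)\ge e^{-C|h(t_{i-1})-h(t_i)|}M(t_i,h(t_{i-1})).
\]
Iterate along a subdivision of $[0,t]$ and use \eqref{eq:mesh}. We obtain $M(t)\ge e^{-C|h(0)|}M(0)$, and \eqref{eq:M0} gives the last assertion.
\end{proof}

\begin{prop}\label{prop:bound}
For every profile and every $t\ge0$, we have $U(t)\le C$. In particular, the entries of $M(t)$ lie in $[c,C]$, and the factor $U$ may be replaced by a constant in \eqref{eq:nu} and \eqref{eq:var}.
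\end{prop}

\begin{proof}
By \eqref{eq:step}, $\|\psi(t)\|\le C\|\psi(r)\|$ for $r\le t\le r+1$. Hence $U(t+1)\le CU(t)$.

Let $t\ge1$ and $a=h(t)$. In the definition of $M(t)$, substitute $r=t+z-\tau$ and keep only the part with $r\ge t-1$. The entries of $\ell(a)PD(r)$ are at least $c$, so
\[
M(t)\one\ge e^{-\Lambda(t)}\int_{t-1}^t\ell(a)PD(r)\psi(r)\one\;\E\big(e^{-\Theta(a)\tau};\tau>t-r\big)\,dr\ge c\|u(t)\| .
\]
The bound $\|u(t)\|\le C|M(t)|$ also holds for $t<1$, where $\|u(t)\|\le C$ and $|M(t)|\ge c$. On the other hand, $|M(t)|\le CU(t)$ by \eqref{eq:nu}. Combining these bounds with \eqref{eq:var}, we find
\[
U(t^*)\le CU(t)+C\eta\big(|h(t)-h(t^*)|\big)U(t^*),\qquad t<t^* .
\]
So there is $\delta>0$, depending only on $F$, $P$ and $H$, such that $U(t^*)\le CU(t)$ whenever $|h(t)-h(t^*)|\le\delta$.

Let $p_0=0$, and let $p_{i+1}$ be the first integer $p>p_i$ with $|h(p_i)-h(p)|>\delta$. There are at most $|h(0)|/\delta$ such steps. At each of them, $U(p_{i+1})\le CU(p_{i+1}-1)\le C^2U(p_i)$. After the last one, $U$ grows by a factor of at most $C$.
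\end{proof}

\subsection{Local equilibrium}

Where the profile is nearly constant, $M$ determines $u$ and $\nu$ asymptotically. In the next lemma, the index $n$ marks the objects built from $h_n$.

\begin{lemma}\label{lem:eq}
Let $h_n$ be profiles and $t_n\to\infty$, and suppose that $h_n(t_n+r)\to a$ for each $r\in\R$. If $\tau$ is lattice, suppose also that $a=0$, that $t_n\in d\N$, and that each $h_n$ is constant on the intervals $[pd,(p+1)d)$. Write $\kappa=\kappa(a)$, $\lambda=\Theta(a)$ and $v=v(a)$. Then
\begin{equation}\label{eq:eq1}
u_n(t_n)=\theta'(\kappa)\,vM_n(t_n)+o(1),
\end{equation}
and, for every bounded Borel function $g$,
\begin{equation}\label{eq:eq2}
\int_0^\infty g(z)\nu_n(t_n,z)\,dz=\frac{\E\int_0^\tau g(z)e^{-\lambda(\tau-z)}dz}{\E(\tau e^{-\lambda\tau})}\;vM_n(t_n)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: weak limits are constant.} Put $f_n(r)=u_n(t_n+r)$, with $f_n(r)=0$ for $r<-t_n$. These functions are uniformly bounded by Proposition \ref{prop:bound}. It suffices to argue along a subsequence on which $f_n\to f$ in the weak-star topology of $L^\infty(\R)$.

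Let $\tilde P=e^{-\kappa}P\diag(e^{a_x})$ and $\tilde F(dz)=e^{\kappa-\lambda z}F(dz)$. Then $\tilde F$ is a probability law with the same support as $F$, and $\tilde P^p\to v\ell$ as $p\to\infty$, where $\ell=\ell(a)$. By \eqref{eq:int} and bounded convergence, $f_n-\tilde P(f_n*\tilde F)\to0$ pointwise and boundedly. Hence $f=\tilde P(f*\tilde F)$. Iterating,
\[
(I-v\ell)f=(\tilde P^p-v\ell)(f*\tilde F^{*p})\longrightarrow0 .
\]
Thus $f=v\ell f$ and $\ell f=(\ell f)*\tilde F$. In the non-lattice case, (R3) gives $f=vb$ a.e.\ for a constant row vector $b$.

In the lattice case, $f$ is $d$-periodic. Also $\psi_n$ is constant on $[t_n,t_n+d)$ and $\Lambda_n(t_n+d)-\Lambda_n(t_n)\to0$. So again $f=vb$, and here we obtain directly that $u_n(t_n)\to vb$.

\emph{Step 2: proof of \eqref{eq:eq2}.} By dominated convergence, with dominating function $C\bar F(z)$, the left side of \eqref{eq:eq2} equals
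\[
e^\kappa\,\E\int_0^\tau g(z)e^{-\lambda(\tau-z)}\tilde Pf_n(z-\tau)\,dz+o(1).
\]
The inner integral is $O(\tau)$ and converges for each value of $\tau$. The limit of the whole expression is therefore $e^\kappa\E\int_0^\tau g(z)e^{-\lambda(\tau-z)}dz\;vb$.

Take $g(z)=e^{-\lambda z}$, and note that $\phi_{h_n(t_n)}\to\phi_a$ boundedly. We get
\[
M_n(t_n)\longrightarrow e^\kappa\E(\tau e^{-\lambda\tau})\,b=b/\theta'(\kappa).
\]
This proves \eqref{eq:eq2}. It also reduces \eqref{eq:eq1} to the convergence $u_n(t_n)\to vb$, which remains to be shown for non-lattice $\tau$.

\emph{Step 3: an arrival close to $t_n$ has small weight.} For $\delta\le1$, let $E_\delta(t)\in\cG_t$ be the event that some $T_i$, $i\ge0$, lies in $[t-\delta,t+\delta]$. Let $p_n^\delta(t)$ be the column vector with entries $e^{-\Lambda_n(t)}\E_x(\xi_n(t);E_\delta(t))$.

The function $e^{\Lambda_n}p_n^\delta$ satisfies \eqref{eq:int}, with $\bar F(t)I$ replaced by a vector between $0$ and $\bar F(t)\one$. Step 1 therefore shows that every weak-star limit point of $p_n^\delta(t_n+\cdot)$ is constant.

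The set of $r\in[t,t+1]$ for which $E_\delta(r)$ occurs has measure at most $2\delta(1+N_{t+2}-N_t)$. Also $\xi_n(r)\le\xi_n(t)e^{H(N_{t+2}-N_t)}$ on this interval. By (R1) and Proposition \ref{prop:bound},
\[
\int_t^{t+1}p_n^\delta(r)\,dr\le C\delta\one .
\]
So the constant limit points are at most $C\delta\one$.

For $0\le r\le\delta\le1/2$ we have $E_\delta(t_n)\subset E_{2\delta}(t_n-r)$, and \eqref{eq:step} gives $p_n^\delta(t_n)\le Cp_n^{2\delta}(t_n-r)$. Averaging over $r\in[0,\delta]$, we conclude that
\begin{equation}\label{eq:anti}
\limsup_{n\to\infty}\|p_n^\delta(t_n)\|\le C\delta .
\end{equation}

\emph{Step 4: pointwise convergence.} Outside $E_\delta(t_n)$, the state $X_{N_t}$ is constant and $\xi_n(t)$ is nonincreasing for $|t-t_n|\le\delta$. On this time interval $\Lambda_n$ varies by at most $C\delta$. Using \eqref{eq:step} on the event $E_\delta(t_n)$, we obtain for $0\le r\le\delta$ and all $x,y$
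\[
f_n(r)_{xy}-C\delta-C\|p_n^\delta(t_n)\|\le u_n(t_n)_{xy}\le f_n(-r)_{xy}+\|p_n^\delta(t_n)\| .
\]
Average over $r\in[0,\delta]$, let $n\to\infty$ using \eqref{eq:anti}, and then let $\delta\to0$. This gives $u_n(t_n)\to vb$.
\end{proof}

\section{A special case: exponential service times}\label{sec:special}

For exponential service times, the limit \eqref{eq:stable} can be written as a series. It is a matrix form of the series of Tak\'acs \cite[Chapter 3]{T62}; see also \cite{LT91} for $\alpha=0$. Let $L_j$ have rate $\mu_j$, and let $\Delta_j=\diag(x_j,\ x\in\cS)$. For nonempty $J\subset\{1,\dots,k\}$ and $\lambda>0$, put
\begin{gather*}
\mu_J=\sum_{j\in J}\mu_j,\qquad B_J(s)=\prod_{j\in J}\ \sum_{p\ge1}\frac{\mu_j}{\mu_j+p\alpha}\,\frac{(s_j\Delta_j)^p}{p!},\\
V(\lambda)=\cL(\lambda)\big(I-\cL(\lambda)P\big)^{-1}P,\qquad W(\lambda)=\frac{1-\cL(\lambda)}{\lambda}\big(I-\cL(\lambda)P\big)^{-1}.
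\end{gather*}

\begin{cor}\label{cor:exp}
Let $\tau$ be non-lattice and the service times exponential. Then, for $\alpha\ge0$ and $s\in\mathbb C^k$,
\[
\tilde\psi_\infty(s)=\one\bpi+\frac{\one\bpi}{m}\sum_{n\ge1}\ \sum_{J_1,\dots,J_n}B_{J_1}(s)V(\lambda_1)B_{J_2}(s)\cdots V(\lambda_{n-1})B_{J_n}(s)W(\lambda_n),
\]
where $\lambda_i=\mu_{J_1}+\dots+\mu_{J_i}$. A limiting joint moment of total order $p$ involves only the finitely many terms with $n\le p$.
\end{cor}

\begin{proof}
By lack of memory, $D(s,r)=I+\sum_Je^{-\mu_Jr}B_J(s)$. The bounded function $\tilde\psi(s,\cdot)$ satisfies \eqref{eq:int} with $D(r)=D(s,r)$. Its Laplace transform $\hat\psi$ therefore satisfies
\[
\hat\psi(\lambda)=W(\lambda)+V(\lambda)\sum_JB_J(s)\hat\psi(\lambda+\mu_J).
\]
Multiply by $\lambda$ and let $\lambda\to0$. Since $\lambda W(\lambda)\to\one\bpi$ and $\lambda V(\lambda)\to\one\bpi/m$, we get
\[
\tilde\psi_\infty(s)=\one\bpi+m^{-1}\one\bpi\sum_JB_J(s)\hat\psi(\mu_J).
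\]
Now iterate the equation for $\hat\psi$. As $V(\lambda)\to0$ when $\lambda\to\infty$, the remainder vanishes and the series converges locally uniformly in $s$. The last assertion holds because $B_J(0)=0$.
\end{proof}

Orders one and two are the subject of \cite[Theorems 10 and 11]{RW}. The matrices displayed in the arXiv version of those theorems are ours multiplied on the right by $P$, which corresponds to recording $X_{N_t+1}$ instead of $X_{N_t}$. The row sums agree.

\section{Moment generating function for general interarrival and service times}\label{sec:mgf}

From now on $\alpha=0$. For $s\in[0,\infty)^k$, define
\[
h_x(s,r)=\sum_{j=1}^k\log\big(1+(e^{s_jx_j}-1)\bar G_j(r)\big),\qquad\Lambda(s,t)=\int_0^t\Theta(h(s,r))\,dr .
\]
Then $h(s,\cdot)$ is a profile for any $H\ge K|s|$, and the associated function $\psi$ is $\tilde\psi(s,\cdot)$. Also $\kappa(h(s,r))=\log\rho(\tilde Q(s,r))$, so $\Lambda(s,t)$ is the integral in \eqref{eq:intro}.

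\begin{theorem}\label{th:main}
Let $\E\tau<\infty$ and $\alpha=0$, and let the service laws be arbitrary. Uniformly for $s$ in compact subsets of $[0,\infty)^k$,
\begin{equation}\label{eq:main}
e^{-\Lambda(s,t)}\,\tilde\psi(s,t)\longrightarrow\one\Phi(s),\qquad t\to\infty .
\end{equation}
The row vector $\Phi(s)$ is continuous in $s$. On each compact set, its entries lie between two positive constants that do not depend on the service laws. It is given by the renormalized product
\begin{equation}\label{eq:Phi}
\Phi(s)=\lim_{R\to\infty}e^{-\Lambda(s,R)}\,\bpi\,\E\Big[\prod_{i:\,S_i<R}\tilde Q(s,S_i)\Big]'.
\end{equation}
\end{theorem}

\begin{proof}
If $\tau$ is lattice, round each service time up to a multiple of $d$. This changes neither $\tilde\psi(s,t)$ for $t\in d\N$ nor the product in \eqref{eq:Phi}. It adds to $\Lambda(s,t)$ the quantity
\[
\int_0^t\big[\Theta(h(s,d\lfloor r/d\rfloor))-\Theta(h(s,r))\big]dr .
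\]
By monotonicity, this quantity is at most $d\,\Theta(h(s,0))$ and lies within $d\,\Theta(h(s,t))$ of its limit. So it converges locally uniformly in $s$, and we may assume that the rounding has been done.

Let $s$ range over a compact set, and let $M_s$ be the reproductive value of the profile $h(s,\cdot)$. We have $|h(s,t)|\le C\sum_j\bar G_j(t)\to0$. By \eqref{eq:var} and Proposition \ref{prop:bound}, $M_s(t)$ has a limit $m\Phi(s)$, with entries in $[c,C]$, and
\begin{equation}\label{eq:cauchy}
|M_s(t)-m\Phi(s)|\le C\eta(|h(s,t)|).
\end{equation}
The convergence is thus uniform in $s$. Each $M_s(t)$ is continuous in $s$ by dominated convergence, so $\Phi$ is continuous.

For any $s_n$ in the compact set and any $t_n\to\infty$, Lemma \ref{lem:eq} applies with $a=0$. It gives
\[
e^{-\Lambda(s_n,t_n)}\tilde\psi(s_n,t_n)=m^{-1}\one M_{s_n}(t_n)+o(1).
\]
This proves \eqref{eq:main}.

Finally, let $\Phi^R$ be the limit associated with the service times $\min(L_j,R)$. By Theorem \ref{th:stable}, $\Phi^R(s)$ is the expression under the limit in \eqref{eq:Phi}. The truncated and the original profiles agree on $[0,R)$, and so do their reproductive values. Applying \eqref{eq:cauchy} to both at time $R-1$ gives $|\Phi^R(s)-\Phi(s)|\le C\eta(|h(s,R-1)|)\to0$.
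\end{proof}

The restriction to nonnegative $s$ comes with the weak assumption on $\tau$: if $\tau$ has no exponential moment, the equation defining $\theta(\kappa)$ has no real solution for $\kappa<0$. On the other hand, $\Lambda(s,t)$ is still well defined for $s\ge0$ when $\E\tau=\infty$. The theorem then fails for every such interarrival law.

\begin{prop}\label{prop:nec}
Suppose that $\E\tau=\infty$, $k=1$, $\cS\ne\{0\}$ and $s>0$. There are a service law and times $t_n\to\infty$ such that $\|\tilde\psi(s,t_n)\|<2$ for all $n$, while $\Lambda(s,t_n)\to\infty$.
\end{prop}

\begin{proof}
We construct a tail $\bar G_1$ that equals $g_n>0$ on $[R_{n-1},R_n)$, starting from $g_1=1$ and $R_0=t_0=0$. Once $g_n$ is chosen, $\Theta$ is a positive constant on the $n$th step. So we can take $R_n>t_{n-1}+1$ with $\Lambda(s,R_n)\ge n$.

If $\bar G_1$ vanished on $[R_n,\infty)$, we would have, for $t>R_n$,
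\[
\|\tilde\psi(s,t)\|\le1+\Pb(N_t>N_{t-R_n})\,\E e^{sK(1+N_{R_n})}.
\]
The probability tends to $0$ as $t\to\infty$, by Blackwell's theorem for infinite mean. Choose $t_n>R_n$ at which the bound is less than $2$. By dominated convergence, $\|\tilde\psi(s,t_n)\|<2$ remains true when $\bar G_1=g_{n+1}$ on $[R_n,t_n]$, provided that $g_{n+1}\in(0,g_n/2)$ is small enough. Later choices do not affect $\tilde\psi(s,t_n)$.
\end{proof}

We now compute the prefactor when the service laws are spread over many interarrival times. Let
\[
\omega=\max_j\ \sup_{r\ge0}\Pb(r<L_j\le r+1).
\]
If $L_j=nL_j^0$ and the $L_j^0$ have continuous tails, then $\omega\to0$ as $n\to\infty$. After a change of time unit, this is the usual heavy traffic regime, in which arrivals are $n$ times faster.

Write $\kappa_r$, $\ell^r$ and $v^r$ for the values of $\kappa$, $\ell$ and $v$ at $h(s,r)$. For $0\le t\le\infty$, put
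\begin{equation}\label{eq:A}
A(s,t)=\frac{2\sinh(\kappa_0/2)}{\theta(\kappa_0)}\,\sqrt{\theta'(\kappa_0)\theta'(\kappa_t)}\;\exp\Big\{-\frac{\kappa_t}2+\int_0^t(d\ell^r)\,v^r\Big\}.
\end{equation}
The integral is a Stieltjes integral in $r$, and the first fraction is read as $m$ when $\kappa_0=0$.

\begin{theorem}\label{th:explicit}
Let $\tau$ be non-lattice with finite mean, and let $\alpha=0$. Consider service laws whose tails $\bar G_j$ are continuous on $[0,\infty)$. As $t\to\infty$ and $\omega\to0$, at arbitrary rates,
\begin{equation}\label{eq:explicit}
\tilde\psi(s,t)_{xy}=(1+o(1))\,A(s,t)\,e^{\Lambda(s,t)}\,v^t_x\,\ell^0_y,\qquad x,y\in\cS,
\end{equation}
uniformly over these service laws and over $s$ in compact subsets of $[0,\infty)^k$. In particular, $\Phi(s)=(1+o(1))A(s,\infty)\ell^0$ as $\omega\to0$. If the service times have finite means, then, entrywise,
\begin{equation}\label{eq:explicit2}
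\tilde\psi_\infty(s)=(1+o(1))\,A(s,\infty)\,e^{\Lambda(s,\infty)}\,\one\ell^0 .
\end{equation}
\end{theorem}

\begin{proof}
It is enough to treat a sequence of service laws, bounded arguments and times along which $\omega\to0$ and $t\to\infty$. We suppress its index. The profile $h=h(s,\cdot)$ is continuous, and $|h(r)-h(r+1)|\le C\omega$. Hence every sequence of times tending to infinity has a subsequence to which Lemma \ref{lem:eq} applies. Put
\[
\beta(r)=\int_0^r(d\ell^z)\,v^z+\frac12\log\E\big(\tau e^{-\Theta(h(r))\tau}\big).
\]
We claim that, for each $y$, the oscillation of $\log M_y-\beta$ on $[0,\infty)$ tends to $0$.

Choose $r_0\to\infty$ with $r_0\omega\to0$, and fix $\delta>0$. On each of the intervals $[0,r_0]$ and $\{r:|h(r)|\le\delta\}$, the profile eventually varies by at most $\delta$. There, the oscillation of $\log M_y$ is at most $C\eta(\delta)$, by \eqref{eq:var} and Proposition \ref{prop:bound}. That of $\beta$ is at most $C\delta+C\E(\tau\min(1,\delta\tau))$. Both bounds tend to $0$ with $\delta$.

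It remains to consider $\mathcal I=\{r\ge r_0:|h(r)|\ge\delta\}$. On the convex set $\{a\in[0,H]^\cS:|a|\ge\delta\}$ we have $\Theta(a)\ge c\delta$. So the first two derivatives of $\phi_a(z)$ with respect to $a$ are bounded there, uniformly in $z\ge0$. Writing $\partial_x$ for $\partial/\partial a_x$, we have
\[
\partial_x\phi_a(z)=e^{-\Theta(a)z}\big(\partial_x\ell(a)-z\,\partial_x\Theta(a)\,\ell(a)\big).
\]
Apply \eqref{eq:eq2} with $g(z)=e^{-\lambda z}$ and $g(z)=ze^{-\lambda z}$. This gives
\begin{equation}\label{eq:grad}
\partial_xM(r,a)\big|_{a=h(r)}=\Big[(\partial_x\ell)\,v-\partial_x\Theta\;\frac{\E(\tau^2e^{-\Theta\tau})}{2\E(\tau e^{-\Theta\tau})}\Big]_{a=h(r)}M(r)+o(1).
\end{equation}
The error is uniform in $r\in\mathcal I$. Indeed, from any sequence of points of $\mathcal I$ we can extract one along which $h(r)$ converges. Along it the functions $\partial_x\phi_{h(r)}$ converge boundedly, and $\|\nu(r,z)\|\le C\bar F(z)$.

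If the bracket in \eqref{eq:grad} is multiplied by $dh_x(r)$ and summed over $x$, the result is $d\beta(r)$. Expand each term of \eqref{eq:incr} to first order in $a$. The quadratic remainders vanish with the mesh, since $h$ is continuous and monotone. For $r<r^*$ in $\mathcal I$ we obtain
\[
\Big|M(r^*)-M(r)-\int_r^{r^*}M\,d\beta\Big|\le o(1)\,|h(r)-h(r^*)| .
\]
Thus $M$ is continuous and of bounded variation on $\mathcal I$. Since $M_y\ge c$, the total variation of $\log M_y-\beta$ on $\mathcal I$ is at most $o(1)|h(0)|$. Letting $\delta\to0$ proves the claim.

By the claim, \eqref{eq:M0} and \eqref{eq:theta},
\[
M(t)=(1+o(1))\,\frac{1-e^{-\kappa_0}}{\theta(\kappa_0)}\Big(\frac{e^{-\kappa_t}\theta'(\kappa_0)}{e^{-\kappa_0}\theta'(\kappa_t)}\Big)^{1/2}\exp\Big\{\int_0^t(d\ell^r)v^r\Big\}\,\ell^0 .
\]
Insert this in \eqref{eq:eq1}, whose main term has entries bounded away from $0$. This gives \eqref{eq:explicit}. The error there is uniform in large $t$, so we may let $t\to\infty$ first, which gives the other two statements.
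\end{proof}

If the chain is reversible, the Stieltjes integral in \eqref{eq:A} can be evaluated. In that case $\ell_x=\chi\,\bpi_xe^{a_x}v_x$, with $\chi=\sum_x\ell_x^2e^{-a_x}/\bpi_x$. Differentiating, and using $\ell v=1$, gives $(d\ell)v=\frac12d(\kappa+\log\chi)$. For positive service times, $A(s,\infty)$ then does not depend on the service laws.

\begin{example}
Consider the $GI/G/\infty$ queue, so that $k=1$ and $\cS=\{1\}$, with non-lattice arrivals. Let the service time be $nL^0$, where $L^0>0$ has a continuous tail $\bar G$ and a finite mean. For $s>0$, the stationary queue length $Z$ satisfies, as $n\to\infty$,
\[
\E e^{sZ}\sim\frac{2\sinh(s/2)}{\theta(s)}\sqrt{\frac{\theta'(s)}m}\;\exp\Big\{n\int_0^\infty\theta\big(\log(1+(e^s-1)\bar G(r))\big)\,dr\Big\}.
\]
The exponent is that of \cite{G95}. For Gamma interarrival times with shape $a$ and rate $b$, we have $\theta(s)=b(e^{s/a}-1)$, and the prefactor is
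\[
\frac{\sinh(s/2)}{a\sinh(s/(2a))}.
\]
It equals $1$ for $a=1$, as it must, since $Z$ is then Poisson distributed.
\end{example}

\section{Application: exact probabilities of large queue lengths}\label{sec:app}

We keep $\alpha=0$ and $\E\tau<\infty$, and consider two regimes.
\begin{itemize}
\item[(A)] \emph{Large times.} The service laws are fixed, $\E L_j=\infty$ for all $j$, and $t\to\infty$. We put $(Z,Y)=(\tilde Z(t),X_{N_t})$, $\Lambda(s)=\Lambda(s,t)$ and $\Psi=\Phi$.
\item[(B)] \emph{Heavy traffic.} The law of $\tau$ is non-lattice, $L_j=nL_j^0$ and $n\to\infty$, where the $L_j^0$ have continuous tails and finite positive means. Here $(Z,Y)$ is the limiting pair of Theorem \ref{th:stable}, $\Lambda(s)=\Lambda(s,\infty)$ and $\Psi(s)=A(s,\infty)\ell^0$. The function $\Lambda$ is proportional to $n$, and $\Psi$ does not depend on $n$.
\end{itemize}
The passage from transforms to probabilities uses exponential tilting and Fourier inversion, as in \cite{BR60,CS93,FMN16}. The required bound off the real axis comes from Proposition \ref{prop:bound}.

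\begin{theorem}\label{th:local}
Suppose that, for each $j$, the integers $x_j$, $x\in\cS$, have greatest common divisor $1$. Let $\mathcal K\subset(0,\infty)^k$ be compact. In both regimes, uniformly over the $s\in\mathcal K$ for which $q=\nabla\Lambda(s)$ has integer entries,
\begin{equation}\label{eq:local}
\Pb_x(Z=q,\ Y=y)\sim\frac{\Psi_y(s)\,e^{\Lambda(s)-\langle s,q\rangle}}{\sqrt{(2\pi)^k\det\nabla^2\Lambda(s)}},\qquad x,y\in\cS .
\end{equation}
The probability $\Pb_x(Z\ge q,\ Y=y)$ is equivalent to the same expression divided by $\prod_j(1-e^{-s_j})$.
\end{theorem}

\begin{proof}
Constants may now depend on $\mathcal K$ and on the fixed service laws. Let $\sigma_j^2=\int_0^t\bar G_j(r)\,dr$, with $t=\infty$ in regime (B), and let $\Sigma=\diag(\sigma_j)$. Each $\sigma_j$ tends to infinity. By Theorems \ref{th:main} and \ref{th:explicit}, the function $\Psi$ is continuous and positive, and locally uniformly on $(0,\infty)^k$
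\begin{equation}\label{eq:mod}
\varphi(s):=\E_x\big(e^{\langle s,Z\rangle};Y=y\big)\sim\Psi_y(s)e^{\Lambda(s)} .
\end{equation}
Let $\tilde\Pb$ be the probability under which $Z=z$ has mass $e^{\langle s,z\rangle}\Pb_x(Z=z,Y=y)/\varphi(s)$.

\emph{Step 1: a central limit theorem under $\tilde\Pb$.} We have $\E(\tau^pe^{-\lambda\tau})\le C\lambda^{1-p}$ for $p=1,2,3$. Differentiating the inverse function, we get $\theta^{(p)}(\kappa)=O(\kappa^{1-p})$ for bounded $\kappa>0$.

For $s$ near $\mathcal K$ we have $\kappa(h(s,r))\ge c\sum_j\bar G_j(r)$. Every partial derivative of $\kappa(h(s,r))$ of order at most three that involves $s_j$ is $O(\bar G_j(r))$. By the chain rule, the same is true for $\Theta(h(s,r))$. Integrating in $r$,
\[
\Big|\frac{\partial^p\Lambda}{\partial s_{j_1}\cdots\partial s_{j_p}}\Big|\le C\min_i\sigma_{j_i}^2,\qquad p=1,2,3 .
\]
It is therefore enough to argue along a sequence on which $s$ converges and $\Sigma^{-1}\nabla^2\Lambda(s)\Sigma^{-1}$ tends to a matrix $\Gamma$. By \eqref{eq:mod} and Taylor's formula, for every $w\in\R^k$,
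\[
\tilde\E\,e^{\langle w,\Sigma^{-1}(Z-q)\rangle}=\frac{\varphi(s+\Sigma^{-1}w)}{\varphi(s)}\,e^{-\langle\Sigma^{-1}w,q\rangle}\longrightarrow e^{\langle w,\Gamma w\rangle/2}.
\]
So $\Sigma^{-1}(Z-q)$ is asymptotically centered normal with covariance $\Gamma$ under $\tilde\Pb$.

\emph{Step 2: a bound for the characteristic function.} Let $0\le g\le1$, $b\ge1$ and $\vartheta\in\R$. Then
\[
|1-g+gbe^{\mathrm i\vartheta}|^2=(1-g+gb)^2-2g(1-g)b(1-\cos\vartheta).
\]
Since $1-g+gb\le b$, it follows that
\[
|1-g+gbe^{\mathrm i\vartheta}|\le1-g+gb-g(1-g)(1-\cos\vartheta).
\]
Fix $\varepsilon\in(0,1/2]$ such that $2\varepsilon\le e^{s_j}-1$ for all $s\in\mathcal K$ and all $j$. For $w\in[-\pi,\pi]^k$, define
\[
h^w_x(r)=\sum_j\log\Big(1+\big[e^{s_jx_j}-1-\varepsilon(1-\cos w_jx_j)1_{[\bar G_j(r)\le1/2]}\big]\bar G_j(r)\Big).
\]
The square bracket is nonnegative and nonincreasing in $r$, so $h^w$ is a profile. By the preceding inequality, the entries of $D(s+\mathrm iw,r)$ are bounded in modulus by those of $\diag(e^{h_x^w(r)})$. Hence \eqref{eq:prod}, Proposition \ref{prop:bound} and \eqref{eq:lip} give
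\[
|\varphi(s+\mathrm iw)|\le C\exp\Big\{\Lambda(s)-c\sum_j\sum_{x\in\cS}(1-\cos w_jx_j)\int_0^t\bar G_j(r)1_{[\bar G_j(r)\le1/2]}\,dr\Big\}.
\]
In regime (B) we have let $t\to\infty$ here, using Theorem \ref{th:stable}.

The last integral is eventually at least $c\sigma_j^2$. In regime (A) it differs from $\sigma_j^2$ by a bounded amount. In regime (B) it is $n$ times a constant, which is positive by the continuity of the tail. The condition on the greatest common divisor gives $\sum_x(1-\cos w_jx_j)\ge cw_j^2$ on $[-\pi,\pi]$. Therefore
\begin{equation}\label{eq:cf}
\big|\tilde\E e^{\mathrm i\langle w,Z\rangle}\big|\le C\exp\Big\{-c\sum_j\sigma_j^2w_j^2\Big\},\qquad w\in[-\pi,\pi]^k .
\end{equation}

\emph{Step 3: inversion.} Step 1 and \eqref{eq:cf} show that $\Gamma$ is nonsingular. By Fourier inversion and dominated convergence, for each fixed $z\in\mathbb Z^k$,
\[
\det\Sigma\;\tilde\Pb(Z=q+z)\longrightarrow\big((2\pi)^k\det\Gamma\big)^{-1/2}.
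\]
By \eqref{eq:cf}, the left side is also bounded uniformly in $z$. Finally,
\[
\Pb_x(Z=q+z,\ Y=y)=\varphi(s)\,e^{-\langle s,q+z\rangle}\,\tilde\Pb(Z=q+z).
\]
Taking $z=0$ gives \eqref{eq:local}, and summing over $z\ge0$ gives the last assertion.
\end{proof}

In regime (A), the levels covered by the theorem are easy to describe. Since $h(s,r)\to0$ as $r\to\infty$, we have, locally uniformly in $s$,
\[
\frac{\partial\Lambda}{\partial s_j}(s)\sim\frac{\E\min(L_j,t)}m\sum_{x\in\cS}\bpi_xx_je^{s_jx_j}.
\]
At $s_j=0$, the right side is the offered load of queue $j$ at time $t$. Suppose that the ratios of the $q_j$ to these loads stay in a compact subset of $(1,\infty)$. For small $\varepsilon$ and large $t$, the signs of the partial derivatives on the faces of $[\varepsilon,1/\varepsilon]^k$ force the maximum of $\langle s,q\rangle-\Lambda(s)$ over this box to be interior. So \eqref{eq:local} applies to every such integer vector $q$.

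The Gaussian factor in \eqref{eq:local} thus needs no second moment of $\tau$. It is present even for those heavy tailed arrivals for which the typical fluctuations of the queue length are stable and not Gaussian \cite{IMM1}.

\end{document}
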